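# High-dimensional homothetic density estimation with an approximately known super-level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-concave density on $\mathbb R^p$ whose super-level sets are multiples of a known convex body $K$ can be estimated at a rate that does not depend on $p$. We study what happens when $K$ is only known to lie between $(1+\eta)^{-1}K_0$ and $(1+\eta)K_0$, where $\eta\le1$. Using $K_0$ in place of $K$ costs $O(p\eta)$ in squared Hellinger distance, and $O(p^2\eta^2)$ for a Gaussian radial profile. We prove that, for *every* convex body $K_0$ and every log-concave profile, a sample of size $2\le n\le e^{cp}$ can improve the worst-case risk by no more than dividing $\eta$ by $\log n$, up to universal constants. This holds even if the profile is known, and it implies that $e^{cp\eta}$ observations are needed to reach a small constant risk. For one choice of $K_0$, such a sample brings no improvement beyond a constant factor. When $K_0$ is a centred ellipsoid, $p$ is large and $2\le n\le e^{\sqrt p}$, we determine the minimax risk up to universal constants for every known profile. Near an ellipsoid, polynomially many observations suffice for a small constant risk if and only if $\eta=O(1/p)$.

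## 1 Introduction

Shape constraints alone do not remove the curse of dimensionality from density estimation. For $p\ge2$, the minimax squared Hellinger risk over log-concave densities on $\mathbb R^p$ is at least a universal multiple of $n^{-2/(p+1)}$ (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). Xu and Samworth (2019) showed that symmetry can change this. If the super-level sets of the density are multiples of a known convex body $K$, then maximum likelihood has risk $O(n^{-4/5})$, uniformly in $p$ and $K$.

A body in $\mathbb R^p$ is rarely known exactly, and their Proposition 10 bounds the effect of using the wrong one. If the body supplied is within a factor $1+\eta$ of $K$, and $p\eta$ is small, then the risk bound acquires an additional term of order $p\eta$. This becomes $p^2\eta^2$ for a suitably smooth radial profile. All of their risk bounds for unknown $K$ pass through this proposition. Its estimator takes the supplied body at face value, however, and one might hope to do much better by using the data to correct it.

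In this paper, we show that very little can be gained in this way unless the sample size is exponential in $p$, whatever the body may be. To describe the results, write $\mathcal R_n(K_0,\eta,\phi)$ for the minimax squared Hellinger risk when $K$ is within a factor $1+\eta\le2$ of $K_0$, and the centre and the log-concave radial profile $e^\phi$ are known. In Section 2, we attach to $\phi$ a modulus $\omega$, and note that the estimator that ignores the data has risk $O(\omega(\eta))$. For the uniform profile $\omega(t)\asymp1\wedge pt$, and for the Gaussian profile $\omega(t)\asymp1\wedge p^2t^2$.

Section 3 contains our main result (Theorem 3). There is a universal $c>0$ such that, for every $K_0$, every $\phi$ and $2\le n\le e^{cp}$,
$$
\omega\Bigl(\frac{\eta}{\log n}\Bigr)\lesssim\mathcal R_n(K_0,\eta,\phi)\lesssim\omega(\eta).
$$
In this range, no estimator can therefore improve the terms $p\eta$ and $p^2\eta^2$ by more than factors of order $\log n$ and $\log^2n$ respectively. We also construct a body for which the upper bound is attained throughout the range (Proposition 5).

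In Section 4, we take $K_0$ to be a centred ellipsoid. Let $k_n:=1\vee(\log n/\log p)$. For large $p$ and $2\le n\le e^{\sqrt p}$, Theorem 7 shows that
$$
\mathcal R_n(K_0,\eta,\phi)\asymp\omega\biggl(\eta\wedge\sqrt{\frac{\eta}{pk_n}}\biggr).
$$
Here the data do help, but only at a logarithmic rate. Our lower bounds also apply when the profile and centre are unknown. Our upper bounds use knowledge of both, and we make no claim of computational efficiency. Proofs and auxiliary results are collected in the supplementary sections at the end.

The closest earlier lower bounds each perturb a body chosen for the purpose. Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019) work with caps of a ball. The latter show that exponentially many observations are needed for uniform distributions on unrestricted convex bodies, improving a bound that Goyal and Rademacher (2009) obtained from products of cross-polytopes. See Gorodzha, Hoehner and Kur (2026) for a recent discussion of that problem. Random cuts with limited overlap appear in Nazarov (2003) and Klivans, O'Donnell and Servedio (2008), and a Poisson process of cuts appears in Eldan (2011). We borrow these ideas; the new difficulty is to find suitable cuts for an arbitrary $K_0$. Gao and Wellner (2017) bound from below the entropy of convex functions on an arbitrary convex body, but with constants that depend on the dimension. Our upper bound for ellipsoids uses low-degree polynomial approximation, as Klivans, O'Donnell and Servedio (2008) do in Gaussian space.

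**Notation.** We take $p\ge2$ and write $[N]:=\{1,\dots,N\}$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ are universal. Lebesgue measure on $\mathbb R^k$ is $\lambda_k$, and $\|\cdot\|$ is the Euclidean norm. The unit ball is $B_p$, its volume is $\kappa_p$, and $\sigma$ is the uniform probability measure on the unit sphere $\mathbb S^{p-1}$. The spherical gradient is $\nabla_{\mathbb S}$. The polar of $L$ is $L^\circ:=\{u:u^\top y\le1\text{ for all }y\in L\}$, and $d_{\mathrm H}^2(f,g):=\int(f^{1/2}-g^{1/2})^2$.

## 2 Homothetic densities, neighbourhoods and a Hellinger modulus

Let $\mathcal K$ be the class of compact, convex subsets of $\mathbb R^p$ with $0$ in their interior. For $K\in\mathcal K$, let $\|x\|_K:=\inf\{s\ge0:x\in sK\}$. A *generator* is an upper semi-continuous, non-increasing, concave function $\phi:[0,\infty)\to[-\infty,\infty)$, normalised so that $p\int_0^\infty r^{p-1}e^{\phi(r)}\,dr=1$. For each $K\in\mathcal K$, it defines a log-concave density
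$$
f_K(x):=\frac{e^{\phi(\|x\|_K)}}{\lambda_p(K)}.
$$
For $K_0\in\mathcal K$ and $\eta\in(0,1]$, set
$$
\mathcal K(K_0,\eta):=\bigl\{K\in\mathcal K:(1+\eta)^{-1}K_0\subseteq K\subseteq(1+\eta)K_0\bigr\}.
$$
This is the ball of radius $\eta$ for the distance $d_{\mathrm{scale}}$ of Xu and Samworth (2019). We study
$$
\mathcal R_n(K_0,\eta,\phi):=\inf_{\tilde f_n}\ \sup_{K\in\mathcal K(K_0,\eta)}\mathbb E_{f_K}d_{\mathrm H}^2(\tilde f_n,f_K),
$$
where $\tilde f_n$ ranges over estimators based on $n$ independent observations. These estimators may depend on $K_0$, $\eta$ and $\phi$.

**Definition.** The *modulus* of the generator $\phi$ is
$$
\omega(t):=p\int_0^\infty r^{p-1}\bigl(e^{\phi(r)/2}-e^{\phi(e^tr)/2}\bigr)^2\,dr,\qquad t\ge0.
$$

**Proposition 1.** *Let $\phi$ be a generator and let $a,t\ge0$.*

*(i) The function $\omega$ is non-decreasing, and $\omega(at)\le(1+a)^2\omega(t)$.*

*(ii) We have $(1\wedge pt)^2/7\le\omega(t)\le1\wedge pt$.*

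*(iii) If $e^\phi$ is constant on its support, then $\omega(t)\asymp1\wedge pt$. If $e^{\phi(r)}\propto e^{-br^\alpha}$ with $b>0$ and $\alpha\in[1,2]$, then $\omega(t)\asymp1\wedge p^2t^2$.*

The next proposition is the counterpart, for a known generator, of the approximation term in Xu and Samworth (2019, Proposition 10).

**Proposition 2.** *If $K\in\mathcal K(K_0,\eta)$, then $d_{\mathrm H}^2(f_K,f_{K_0})\le8\omega(\eta)$. Hence $\mathcal R_n(K_0,\eta,\phi)\le8\omega(\eta)$ for all $n$.*

## 3 Risk bounds for general $K_0$

### 3.1 A lower bound for every convex body

Our main result requires no smoothness or symmetry of $K_0$, and the origin may be any interior point.

**Theorem 3.** *There exists a universal constant $c>0$ such that, for every $K_0\in\mathcal K$, every generator $\phi$, every $\eta\in(0,1]$ and $2\le n\le e^{cp}$,*
$$
\mathcal R_n(K_0,\eta,\phi)\gtrsim\omega\Bigl(\frac{\eta}{\log n}\Bigr).
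$$

**Corollary 4.** *There exist universal constants $c,\epsilon_0>0$ with the following property. For any $K_0\in\mathcal K$, generator $\phi$, $\eta\in(0,1]$ and $n\ge2$, if $\mathcal R_n(K_0,\eta,\phi)\le\epsilon_0$, then $n\ge e^{cp\eta}$.*

**Remark.** Knowing the super-level set to within any fixed relative error thus leaves the sample complexity exponential in $p$. This is so even for the Gaussian generator, and even if $K_0$ is a cube or a simplex.

The proof of Theorem 3 first converts bounded concave functions on $K_0$ into convex bodies close to $K_0$ (Lemma S3). A large family of concave functions comes from the support functions of parallel $k$-dimensional sections of $K_0$, where $k\asymp p\eta+\log n$. We use the volumes of the polars of these sections to calibrate the resulting cuts. It then remains to show that a typical cut affects an exponentially small proportion of directions. This follows from a bound on the overlap of the polars of a convex body with respect to two random points (Lemma S4), which we prove by Fourier analysis.

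### 3.2 A least favourable body

For some bodies, the logarithmic factor in Theorem 3 is absent.

**Proposition 5.** *There exists a universal constant $c>0$ such that, for each $p$, some $K_0\in\mathcal K$ satisfies*
$$
\mathcal R_n(K_0,\eta,\phi)\asymp\omega(\eta)
$$
*for every generator $\phi$, every $\eta\in(0,1]$ and $2\le n\le e^{cp}$.*

The body is the intersection of a ball with a Voronoi cell. It shows that, in this range of $n$, the terms $p\eta$ and $p^2\eta^2$ of Xu and Samworth (2019) are optimal up to universal constants among bounds that hold uniformly over $K_0$.

## 4 Risk bounds when $K_0$ is an ellipsoid

The risk is unchanged by invertible linear maps, so the results below hold with $B_p$ replaced by any ellipsoid centred at the origin.

### 4.1 Upper bound

**Proposition 6.** *Let $p\ge3$ and $\eta\in(0,1]$, and let $\phi$ be a generator. If $k\in\mathbb N$ satisfies $\binom{p+k-1}{p}\le n^{1/2}$, then*
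$$
\mathcal R_n(B_p,\eta,\phi)\lesssim\omega\biggl(\sqrt{\frac{\eta}{pk}}\biggr).
$$

**Remark.** Proposition 6 limits any strengthening of Theorem 3. Suppose that the theorem held with $\log n$ replaced by some $L\le p$. Taking $K_0=B_p$ and $\eta=L/p$ would give $1\lesssim(L/k)^{1/2}$ for each admissible $k$. Since
$$
\binom{p+k-1}{p}\le(p+1)^{k-1}\wedge\{e(1+p/k)\}^k,\tag{1}
$$
this forces $L\gtrsim\log n/\log p$ in general, and $L\gtrsim\log n$ when $n=\lfloor e^{cp}\rfloor$.

### 4.2 The minimax rate

Recall that $k_n=1\vee(\log n/\log p)$.

**Theorem 7.** *There exists a universal $p_0$ such that, for $p\ge p_0$, every generator $\phi$, every $\eta\in(0,1]$ and $2\le n\le e^{\sqrt p}$,*
$$
\mathcal R_n(B_p,\eta,\phi)\asymp\omega\biggl(\eta\wedge\sqrt{\frac{\eta}{pk_n}}\biggr).
$$
*In particular, the risk is of order $\min\{1,\ p\eta,\ (p\eta/k_n)^{1/2}\}$ for the uniform generator, and of order $\min\{1,\ p^2\eta^2,\ p\eta/k_n\}$ for the Gaussian generator.*

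For the lower bound, we perturb the ball by a random polynomial whose degree is of order $k_n$. A transport inequality then shows that the data reveal almost nothing about its value in a typical direction.

Let $N_\epsilon$ be the smallest $n\ge2$ for which $\mathcal R_n(B_p,\eta,\phi)\le\epsilon$.

**Corollary 8.** *There exists a universal $\epsilon_0>0$ such that, for $\epsilon\in(0,\epsilon_0]$, $p\ge p_0$, $\eta\in[1/p,1]$ and every generator,*
$$
p\eta\vee\bigl(p\eta\log p\wedge\sqrt p\bigr)\lesssim\log N_\epsilon\lesssim\epsilon^{-2}\,p\eta\log(e/\eta).
$$
*Consequently, for fixed $\epsilon\le\epsilon_0$ and any sequence $\eta_p\in(0,1]$, the sample size $N_\epsilon$ is bounded by a polynomial in $p$ if and only if $\eta_p=O(1/p)$.*

**Remark.** For fixed $\epsilon$, the bounds give $N_\epsilon=p^{\Theta(p\eta)}$ when $1\le p\eta\le\sqrt p/\log p$, and $N_\epsilon=e^{\Theta(p)}$ when $\eta$ is constant. In between, the bounds on $\log N_\epsilon$ differ by at most a factor of order $\log(e/\eta)$. We have not determined the exact rate for $n>e^{\sqrt p}$.

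---

# Supplementary material

Let $g$ be a Borel function on $\mathbb S^{p-1}$ that is positive and finite almost everywhere, with $V(g):=\int g^{-p}\,d\sigma<\infty$. Extend $g$ to $\mathbb R^p$ by positive homogeneity, and define
$$
G_g(x):=\kappa_p^{-1/2}e^{\phi(g(x))/2},\qquad f_g:=\frac{G_g^2}{V(g)},\qquad d\nu_g:=\frac{g^{-p}\,d\sigma}{V(g)}.
$$
Polar coordinates show that $\|G_g\|_2^2=V(g)$, so $f_g$ is a density. If $g=\|\cdot\|_K$, then $f_g=f_K$. In that case a uniform point of $K$ can be written as $\xi\Theta/g(\Theta)$, where $\Theta\sim\nu_g$ and $\xi$ are independent and $\mathbb P(\xi\le r)=r^p$ for $r\in[0,1]$.

For a Borel set $A\subseteq\mathbb S^{p-1}$, let $\mathrm{cone}(A):=\{r\theta:r>0,\theta\in A\}$. Polar coordinates also give
$$
\int_{\mathrm{cone}(A)}(G_g-G_{g'})^2=\int_A(g\wedge g')^{-p}\,\omega\bigl(|\log(g/g')|\bigr)\,d\sigma.\tag{2}
$$
By the triangle inequality in $L_2$,
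$$
d_{\mathrm H}^2(f_g,f_{g'})\le\frac{4\|G_g-G_{g'}\|_2^2}{V(g)\vee V(g')}.\tag{3}
$$

## S1 Proofs from Section 2

*Proof of Proposition 1.* Regard $F_t(r):=e^{\phi(e^tr)/2}$ as an element of $L_2(pr^{p-1}dr)$. Then $\|F_t\|^2=e^{-pt}$ and $\|F_s-F_{s+t}\|^2=e^{-ps}\omega(t)$.

(i) Since $F_t(r)$ is non-increasing in $t$, the function $\omega$ is non-decreasing. By the triangle inequality $\omega^{1/2}$ is subadditive, so $\omega(at)\le\lceil a\rceil^2\omega(t)$.

(ii) The triangle inequality and the bound $(F_0-F_t)^2\le F_0^2-F_t^2$ give
$$
(1-e^{-pt/2})^2\le\omega(t)\le1-e^{-pt}.
$$
The claim follows because $s\mapsto1-e^{-s/2}$ is concave and $(1-e^{-1/2})^2>1/7$.

(iii) In the first case $\omega(t)=1-e^{-pt}$. In the second case $\langle F_0,F_t\rangle=\{(1+e^{\alpha t})/2\}^{-p/\alpha}$. Using $\log\cosh s\le s^2/2$, we obtain
$$
\omega(t)=(1-e^{-pt/2})^2+2e^{-pt/2}\bigl\{1-\cosh^{-p/\alpha}(\alpha t/2)\bigr\}\le\frac{p^2t^2+\alpha pt^2}{4}.
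$$
Together with (ii), this proves the claim. ∎

*Proof of Proposition 2.* Let $g:=\|\cdot\|_K$ and $g':=\|\cdot\|_{K_0}$. Since $|\log(g/g')|\le\eta$, it follows from (2) that $\|G_g-G_{g'}\|_2^2\le\omega(\eta)\{V(g)+V(g')\}$. Now apply (3). ∎

## S2 Proofs from Section 3

*Proof of Theorem 3.* Let $C_1\ge2$ be a universal constant, to be fixed in Step 4. Put $c:=1/(16C_1)$ and
$$
\beta:=c\eta,\qquad\delta:=\beta\vee\frac1p,\qquad k:=\lceil C_1(p\delta+\log n)\rceil,\qquad b:=\frac1{100}.
$$
The assumption $2\le n\le e^{cp}$ gives $\delta\le2c\le1/16$ and $2\le k\le p$.

For $x\ne0$, write $x^*:=(1-\delta)x/\|x\|_{K_0}$. If $H:\mathrm{int}(K_0)\to[0,1]$ is concave, then by Lemma S3(ii),
$$
g[H](x):=\|x\|_{K_0}\{1-\beta H(x^*)\}
$$
is the Minkowski functional of a member of $\mathcal K(K_0,\eta)$. So is any finite maximum of such functions.

Identify $\mathbb R^k$ with the span of the first $k$ coordinate vectors. For $x\in\mathrm{int}(K_0)$ and $u\in\mathbb R^k$, define
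$$
L_x:=\{y\in\mathbb R^k:x+y\in K_0\},\qquad h_u(x):=\max_{y\in L_x}u^\top y,\qquad W(x):=\lambda_k(L_x^\circ)^{-1/k}.
$$
By convexity of $K_0$, each $h_u$ is concave and non-negative. Moreover, $W^{-k}$ is $\kappa_k$ times the average of $h_u^{-k}$ over $u\in\mathbb S^{k-1}$. Hence $W$ is positive, and it is concave by the reverse Minkowski inequality. By homogeneity in $u$,
$$
\lambda_k\{u:h_u(x)\le s\}=\{s/W(x)\}^k,\qquad s\ge0.\tag{4}
$$

**Step 1: the base body.** Let $\chi(s):=\min(2s,s+b,1)$. For $a>0$, the function $\chi(aW)$ is concave and takes values in $[0,1]$. Write $\nu_a:=\nu_{g[\chi(aW)]}$. We claim that, for some $a>0$,
$$
\nu_a(\Gamma)\ge1/4,\qquad\text{where }\Gamma:=\{\theta\in\mathbb S^{p-1}:b\le aW(\theta^*)\le1/2\}.\tag{5}
$$

Consider the set of $a$ for which $\nu_a\{aW(\theta^*)\le1/2\}\ge1/2$, and the set for which $\nu_a\{aW(\theta^*)\ge1/2\}\ge1/2$. These sets cover $(0,\infty)$. Both are non-empty, because $\theta\mapsto W(\theta^*)$ is positive and continuous. Both are closed, by the reverse Fatou lemma. They therefore intersect, and we fix $a$ in their intersection.

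Let $X=\xi\Theta/g[\chi(aW)](\Theta)$ be uniform on the corresponding body, so that $\Theta\sim\nu_a$. Then $Y:=(1-\delta)(1-\beta)X$ is uniform on a convex subset of $\mathrm{int}(K_0)$, and $Y=r\Theta^*$ with $(1-\beta)\xi\le r\le1$. Outside an event of probability $(1-3\delta)^p\le e^{-3}<0.05$, we have $r\ge1-4\delta$. In that case, Lemma S3(i) gives
$$
W(\Theta^*)/2\le W(Y)\le5W(\Theta^*).
$$
It follows that $\mathbb P\{aW(Y)\ge1/4\}\ge0.45$. By the Brunn–Minkowski inequality, $s\mapsto\mathbb P\{aW(Y)\ge s\}$ is log-concave, and it equals $1$ at $s=0$. Thus
$$
\mathbb P\{aW(Y)\ge5b\}\ge0.45^{1/5}>0.85.
$$
We deduce that $\nu_a\{aW(\theta^*)\ge b\}\ge0.8$, which proves (5). From now on, $g_0:=g[\chi(aW)]$ and $\nu:=\nu_a$.

**Step 2: the cuts.** For $u\in\mathbb R^k$, define
$$
g^u:=g\bigl[\chi(aW)\wedge(b+ah_u)\bigr],
$$
$$
A_u:=\{\theta:aW(\theta^*)>b/2,\ h_u(\theta^*)\le W(\theta^*)\wedge a^{-1}\},
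$$
$$
A'_u:=\{\theta\in\Gamma:h_u(\theta^*)\le(1-1/k)W(\theta^*)\}.
$$
Then $A_u'\subseteq A_u$, and the definition of $\chi$ shows that $\{g^u>g_0\}\subseteq A_u$. By (4) and (5),
$$
\sup_\theta\lambda_k\{u:\theta\in A_u\}\le1,\qquad\int_{\mathbb R^k}\nu(A'_u)\,du=(1-1/k)^k\nu(\Gamma)\ge\frac1{16}.\tag{6}
$$
Set $t:=\beta b/(2k)$ and $m:=4k/b$, and note that $t\le1/p$. For $\theta\in\Gamma$ we have $\chi(aW(\theta^*))=b+aW(\theta^*)$. Hence
$$
g^u\ge(1+\beta b/k)g_0\ge e^tg_0\ \text{ on }A'_u,\qquad g^u\le\frac{g_0}{1-\beta}\le e^{mt}g_0\ \text{ everywhere}.\tag{7}
$$

**Step 3: most cuts are small.** Let $\nu_{K_0}:=\nu_{\|\cdot\|_{K_0}}$, so that $\nu\le(1-\beta)^{-p}\nu_{K_0}\le e^{2p\delta}\nu_{K_0}$. Write a uniform point of $K_0$ as $Z=r\Theta^*$, where now $\Theta\sim\nu_{K_0}$ and $r$ are independent. Since $p\delta\ge1$,
$$
\mathbb P(1-\delta/k\le r\le1)=(1-\delta)^p\{1-(1-\delta/k)^p\}\ge\frac{e^{-2p\delta}}{2k}.
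$$
On this event, Lemma S3(i) gives $h_u(Z)\le e^{1/k}h_u(\Theta^*)$ and $W(Z)\ge e^{-1/k}W(\Theta^*)$.

Let $s_j:=e^{(2-j)/k}/a$ for $j\in[6k]$. If $\Theta\in A_u$, then, because $e^{-6}<b/2$, some $j\in[6k]$ satisfies
$$
e^{-2/k}s_j<W(\Theta^*)\wedge a^{-1}\le e^{-1/k}s_j.
$$
Consequently,
$$
\nu(A_u)\le2ke^{4p\delta}\sum_{j=1}^{6k}Q_j(u),\qquad Q_j(u):=\mathbb P\bigl\{h_u(Z)\le s_j,\ W(Z)\ge e^{-3/k}s_j\bigr\}.
$$

Condition on the last $p-k$ coordinates of $Z$. The vector $y$ of its first $k$ coordinates is then uniform on a convex body $L\subseteq\mathbb R^k$, and $L_Z=L-y$. The event defining $Q_j(u)$ becomes
$$
u/s_j\in(L-y)^\circ\quad\text{and}\quad\lambda_k\bigl((L-y)^\circ\bigr)\le e^3s_j^{-k}.
$$
We apply Jensen's inequality and then Lemma S4 with $v=e^3s_j^{-k}$. The change of variable $u\mapsto u/s_j$ cancels the factor $s_j^{-k}$, so $\int Q_j^2\lesssim e^{-c_*k}$. It follows that
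$$
\int_{\mathbb R^k}\nu(A_u)^2\,du\lesssim k^4e^{8p\delta-c_*k}.\tag{8}
$$

**Step 4: conclusion.** Let $U:=\{u:\nu(A_u)\le1/(32mn)\}$. By (8) and the definition of $k$,
$$
\int_{U^c}\nu(A'_u)\,du\le32mn\int_{\mathbb R^k}\nu(A_u)^2\,du\lesssim k^5e^{(8/C_1-c_*)k}.
$$
Since $k\ge C_1$, we can fix a universal $C_1$ so large that the left-hand side is at most $1/32$. By (6), we then have $\int_U\nu(A'_u)\,du\ge1/32$.

Lemma S2 now provides $u_1,\dots,u_N\in U$ and sets $D_1,\dots,D_N$ with $\sum_i\nu(D_i)\gtrsim1$. By (7), Lemma S1 applies with $g_i:=g^{u_i}$ and $A_i:=A_{u_i}$. Thus $\mathcal R_n(K_0,\eta,\phi)\gtrsim\omega(t)$. Finally, $k\lesssim p\eta+\log n$, so $t\gtrsim p^{-1}\wedge(\eta/\log n)$. The result follows from Proposition 1(i) and (ii). ∎

*Proof of Corollary 4.* Take $c\le1$ from Theorem 3. If $n>e^{cp}$, there is nothing to prove. Otherwise, for small enough $\epsilon_0$, the theorem gives $\omega(\eta/\log n)<1/7$. By Proposition 1(ii), this implies $\log n>p\eta$. ∎

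*Proof of Proposition 5.* The upper bound is Proposition 2. By taking $c$ small, we may assume that $p$ is large. For $u\in\mathbb R^p\setminus\{0\}$, let $\ell_u(x):=2u^\top x/\|u\|^2$. For $\theta\in\mathbb S^{p-1}$ and $r>0$, we have $\ell_u(\theta)\ge1/r$ if and only if $\|u-r\theta\|\le r$. Define
$$
\Lambda:=\frac{\lambda_p}{e\kappa_p},\qquad A_u:=\{\theta:\ell_u(\theta)\ge e^{-1/p}\},\qquad A'_u:=\{\theta:1\le\ell_u(\theta)\le e^{1/p}\}.
$$
For every $\theta$, we then have $\Lambda\{u:\theta\in A_u\}=1$ and $\Lambda\{u:\theta\in A_u'\}=e^{-1}-e^{-2}$.

Let $U:=\{u:\|u\|\ge1/2\}$. Since $\Lambda(U^c)\le2^{-p}$, we have $\int_U\sigma(A_u')\,d\Lambda(u)\ge1/5$. For $u\in U$, the standard bound for spherical caps gives $\sigma(A_u)\le\sigma\{\theta_1\ge1/8\}\le e^{-p/128}$.

Apply Lemma S2 with $\sigma$ in place of $\nu$, to obtain $u_1,\dots,u_N\in U$ and sets $D_i$ with $\sum_i\sigma(D_i)\ge1/70$. Let $K_0$ be the body with Minkowski functional
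$$
g_0(x):=\max\{\|x\|,\ell_{u_1}(x),\dots,\ell_{u_N}(x)\},
$$
and let $\nu:=\nu_{g_0}$. On the sphere, $g_0\ge1$, with equality outside $\bigcup_iA_{u_i}$. Hence $V(g_0)\in[1/2,1]$, $\nu\le2\sigma$ and $\nu(\bigcup_iA_{u_i})\le1/2$. On $D_i$ we have $g_0=\ell_{u_i}\le e^{1/p}$, so $\nu(D_i)\ge\sigma(D_i)/e$.

Now let $t:=(\eta/2)\wedge p^{-1}$ and $g_i:=e^t\ell_{u_i}$. For small enough $c$, we have $\nu(A_{u_i})\le2e^{-p/128}\le1/(32n)$, so Lemma S1 applies with $m=1$. All of the bodies involved belong to $\mathcal K(K_0,\eta)$, because $e^t\le1+\eta$. We conclude that $\mathcal R_n(K_0,\eta,\phi)\gtrsim\omega(t)\gtrsim\omega(\eta)$. ∎

## S3 Proofs from Section 4

We use two published results.

* **Selection among densities** (Birgé, 2006). For any finite set $\mathcal G$ of densities, there is an estimator $\hat f_n$ such that, for every density $f$,
$$
\mathbb E_fd_{\mathrm H}^2(\hat f_n,f)\lesssim\min_{f'\in\mathcal G}d_{\mathrm H}^2(f',f)+\frac{\log(e|\mathcal G|)}{n}.\tag{9}
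$$
* **The Gaussian transport inequality** (Talagrand, 1996). Suppose that the law of a random vector $Z$ has Kullback–Leibler divergence $I$ from the standard Gaussian law. Then $Z$ can be coupled with a standard Gaussian vector $\tilde Z$ so that $\mathbb E\|Z-\tilde Z\|^2\le2I$.

*Proof of Proposition 6.* Let $t:=\{\eta/(pk)\}^{1/2}$. By Propositions 1 and 2, we may assume that $t\le\eta\wedge p^{-1}$. Then $1/k\le pt\le1$ and $p\eta\le k$.

Fix $K\in\mathcal K(B_p,\eta)$ and let $g:=\|\cdot\|_K$. At almost every $\theta\in\mathbb S^{p-1}$, we have $\|\nabla g(\theta)\|\le1+\eta$ and $\theta^\top\nabla g(\theta)=g(\theta)\ge(1+\eta)^{-1}$. Hence
$$
\|\nabla_{\mathbb S}\log g\|^2\le(1+\eta)^4-1\le15\eta.
$$
Put $w:=g^{-p/2}$. Let $\Pi$ be the orthogonal projection in $L_2(\sigma)$ onto the space $\mathcal P$ of polynomials of degree less than $k$. This space has dimension at most $d:=\binom{p+k-1}{p}$. On its orthogonal complement, the eigenvalues of the negative spherical Laplacian are at least $k(k+p-2)\ge kp/2$. Therefore
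$$
\|w-\Pi w\|_2^2\le\frac2{kp}\int\|\nabla_{\mathbb S}w\|^2\,d\sigma\le\frac{15p\eta}{2k}\|w\|_2^2\le(3pt)^2\|w\|_2^2.
$$

Note that $e^{-k/2}\le\|w\|_2\le e^{k/2}$ and $\Pi w\ne0$. Let $\mathcal Q$ be a maximal $pte^{-k/2}$-separated subset of $\{q\in\mathcal P:0<\|q\|_2\le e^{k/2}\}$. A comparison of volumes gives $|\mathcal Q|\le(3ke^k)^d$, and some $q\in\mathcal Q$ satisfies
$$
\bigl\|w-|q|\bigr\|_2\le4pt\|w\|_2.\tag{10}
$$

We next observe that, for $y\ge z>0$,
$$
y^2\,\omega\Bigl(\frac2p\log\frac yz\Bigr)\lesssim\omega(t)\Bigl\{y^2+\frac{(y-z)^2}{p^2t^2}\Bigr\}.\tag{11}
$$
If $y\le2z$, this follows from $\log(y/z)\le2(y-z)/y$ and Proposition 1(i). If $y>2z$, it follows from $y\le2(y-z)$ and $\omega\le1\le7\omega(t)/(pt)^2$.

Let $g_q:=|q|^{-2/p}$, which is finite almost everywhere. By (2), (10) and (11), we have $\|G_g-G_{g_q}\|_2^2\lesssim\omega(t)V(g)$. Hence $d_{\mathrm H}^2(f_K,f_{g_q})\lesssim\omega(t)$, by (3).

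Now apply (9) to $\mathcal G:=\{f_{g_q}:q\in\mathcal Q\}$, which does not depend on $K$. Since $n\ge d^2$ and $d\ge\binom{k+2}3\ge k^3/6$,
$$
\frac{\log(e|\mathcal G|)}n\lesssim\frac{dk}n\le\frac6{k^2}\le6p^2t^2\lesssim\omega(t),
$$
as required. ∎

*Proof of Theorem 7.* For the upper bound, we use Proposition 2 and Proposition 6 with $k=\lceil\log n/\{2\log(p+1)\}\rceil\asymp k_n$. This value is admissible by (1).

For the lower bound, set
$$
k:=\lceil16k_n\rceil,\qquad t:=\frac14\min\biggl\{\eta,\sqrt{\frac\eta{pk}},\frac1p\biggr\}.
$$
By Proposition 1, it suffices to prove that the risk is $\gtrsim\omega(t)$. For large $p$, we have $k\le17\sqrt p/\log p\le\sqrt p$. Limits below are taken as $p\to\infty$, and are uniform in $n$, $\eta$ and $\phi$.

**Step 1: a random convex function.** Let $T\in(\mathbb R^p)^{\otimes k}$ have independent standard normal entries, and define
$$
\psi_T(\theta):=\langle T,\theta^{\otimes k}\rangle,\qquad\gamma_T(x):=\|x\|\{1+t\psi_T(x/\|x\|)\}.
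$$
The Hessian of $\gamma_T$ at $\theta\in\mathbb S^{p-1}$ annihilates $\theta$. For a unit vector $v\perp\theta$, differentiation along the great circle through $\theta$ and $v$ gives $v^\top\nabla^2\gamma_T(\theta)v=1+t\langle T,M(\theta,v)\rangle$, where
$$
M(\theta,v):=2\sum_{i<j}M_{ij}-(k-1)\theta^{\otimes k}.
$$
Here $M_{ij}$ is $\theta^{\otimes k}$ with its $i$th and $j$th factors replaced by $v$.

The tensors $M_{ij}$ and $\theta^{\otimes k}$ are orthonormal, so $\|M(\theta,v)\|^2\le3k^2$. Also,
$$
\|M(\theta,v)-M(\theta',v')\|\le k^3\bigl(\|\theta-\theta'\|\vee\|v-v'\|\bigr).
$$
For $s\le4k$, the range of $M$ can thus be covered by $(Ck^3/s)^{2p}$ balls of radius $s$, where $C$ is universal. Dudley's entropy bound yields $\mathbb E\sup_{\theta,v}|\langle T,M(\theta,v)\rangle|\lesssim k(p\log k)^{1/2}$. By Markov's inequality,
$$
\mathbb P(\gamma_T\text{ is not convex})\lesssim tk(p\log k)^{1/2}\lesssim(\log p)^{-1/2}\to0.\tag{12}
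$$

**Step 2: the prior.** Call $\theta$ *regular* for $T$ if
$$
|\psi_T(\theta)|\le\frac{\eta}{2t}\qquad\text{and}\qquad\|\nabla_{\mathbb S}\psi_T(\theta)\|^2\le\frac{\eta}{t^2}.
$$
At a regular $\theta$, we have $\gamma_T(\theta)\ge1-\eta/2\ge(1+\eta)^{-1}$ and $\|\nabla\gamma_T(\theta)\|^2\le(1+\eta/2)^2+\eta\le(1+\eta)^2$. If $\gamma_T$ is convex, let
$$
g_T(x):=\frac{\|x\|}{1+\eta}\vee\sup_{\theta\text{ regular}}x^\top\nabla\gamma_T(\theta),
$$
and otherwise let $g_T(x):=\|x\|$. In both cases, $g_T$ is the Minkowski functional of a member of $\mathcal K(B_p,\eta)$. In the first case, $x^\top\nabla\gamma_T(\theta)\le\gamma_T(x)$ with equality at $x=\theta$, so $g_T=1+t\psi_T$ at all regular directions. Write $f_T:=f_{g_T}$ and $V_T:=V(g_T)$.

For fixed $\theta$, we have $\psi_T(\theta)\sim N(0,1)$ and $\|\nabla_{\mathbb S}\psi_T(\theta)\|^2/k\sim\chi^2_{p-1}$. Since $\eta/t^2\ge16pk$, the two regularity conditions fail with probabilities at most $2e^{-p\eta}$ and $e^{-3p}$ respectively. Using $(1-s)^{-1}\le e^{2s}$ for $s\in[0,1/2]$, we obtain
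$$
\mathbb EV_T\le1+\mathbb Ee^{2pt|\psi_T(\theta)|}+e^{p\eta}(2e^{-p\eta}+e^{-3p})\lesssim1.\tag{13}
$$

**Step 3: two draws from the posterior.** Given $T$, let $\mathbf X$ be a sample of size $n$ from $f_T$. Let $T'$ be a conditionally independent copy of $T$ given $\mathbf X$. The pairs $(T,\mathbf X)$ and $(T',\mathbf X)$ have the same law, so the triangle inequality gives
$$
\mathbb Ed_{\mathrm H}^2(f_T,f_{T'})\le4\mathcal R_n(B_p,\eta,\phi).\tag{14}
$$

Because $\phi$ is non-increasing, $f_T\le(1+\eta)^{2p}f_{(1+\eta)B_p}$. The mutual informations therefore satisfy $I(T;T')\le I(T;\mathbf X)\le2np$. Now $I(T;T')$ is the divergence of the law of $(T,T')$ from the standard Gaussian law. By the transport inequality, there is a coupling with two mutually independent standard Gaussian tensors $\tilde T,\tilde T'$ such that
$$
\mathbb E\bigl(\|T-\tilde T\|^2+\|T'-\tilde T'\|^2\bigr)\le4np.
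$$

Let $\Theta,\Theta'\sim\sigma$ be independent of each other and of these tensors. The second moment matrix $\Sigma$ of $\Theta^{\otimes k}$ satisfies
$$
\|\Sigma\|_{\mathrm{op}}^2\le\mathrm{tr}(\Sigma^2)=\mathbb E(\Theta^\top\Theta')^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{p+2j}\le\Bigl(\frac kp\Bigr)^k\le p^{-k/2}.
$$
Thus $\|\Sigma\|_{\mathrm{op}}\le p^{-4k_n}\le n^{-1}p^{-3}$. It follows that $\mathbb E\{\psi_T(\Theta)-\psi_{\tilde T}(\Theta)\}^2\le4/p^2$, and the same bound holds with $T',\tilde T'$ or with $\Theta'$.

Given $(\Theta,\Theta')$, the variables $\psi_{\tilde T}(\Theta)$ and $\psi_{\tilde T}(\Theta')$ are jointly Gaussian with correlation $(\Theta^\top\Theta')^k$, which tends to zero in probability. We conclude that
$$
\bigl(\psi_T(\Theta),\psi_{T'}(\Theta),\psi_T(\Theta'),\psi_{T'}(\Theta')\bigr)\stackrel{d}{\to}N(0,I_4).\tag{15}
$$

**Step 4: separation.** Let $D:=\{\theta:g_T(\theta)\le1-t,\ g_{T'}(\theta)\ge1+t\}$, and define $D'$ by exchanging $T$ and $T'$. The first regularity condition holds whenever $|\psi_T(\theta)|\le2$, because $\eta/(2t)\ge2$. By (12), (15) and Step 2, for large $p$,
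$$
\mathbb E\{\sigma(D)\sigma(D')\}=\mathbb P(\Theta\in D,\Theta'\in D')\ge\mathbb P\{1\le N(0,1)\le2\}^4-o(1)\ge2\times10^{-4}.
$$

Suppose that $V_T\le V_{T'}$. Then on $\mathrm{cone}(D)$,
$$
f_T^{1/2}-f_{T'}^{1/2}\ge V_T^{-1/2}(G_{g_T}-G_{g_{T'}})\ge0,
$$
and (2) gives $d_{\mathrm H}^2(f_T,f_{T'})\ge\sigma(D)\omega(t)/V_T$. The case $V_{T'}\le V_T$ is symmetric, so in both cases
$$
d_{\mathrm H}^2(f_T,f_{T'})\ge\frac{\sigma(D)\sigma(D')}{V_T\vee V_{T'}}\,\omega(t).
$$
By (13), there is a universal $C$ with $\mathbb P(V_T\vee V_{T'}>C)\le10^{-4}$. Hence $\mathbb Ed_{\mathrm H}^2(f_T,f_{T'})\ge10^{-4}\omega(t)/C$, and (14) completes the proof. ∎

*Proof of Corollary 8.* For the upper bound, use Propositions 6 and 1(ii) with $k=\lceil Cp\eta/\epsilon^2\rceil$ for a large universal $C$, and then apply (1).

Corollary 4 gives $\log N_\epsilon\gtrsim p\eta$. Now suppose that $n:=N_\epsilon\le e^{\sqrt p}$. If $\epsilon_0$ is small enough, then Theorem 7 and Proposition 1(ii) give $\eta\wedge\{\eta/(pk_n)\}^{1/2}<1/p$. Since $p\eta\ge1$, this implies $k_n>p\eta\ge1$, and so $\log n>p\eta\log p$.

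The final assertion follows from these bounds, because the risk is non-decreasing in $\eta$. ∎

## S4 Auxiliary lemmas

### S4.1 Testing and selection

Our first lemma is a form of Assouad's method that allows for the changing normalising constants.

**Lemma S1.** *Let $g_0,\dots,g_N$ be convex, positively homogeneous functions on $\mathbb R^p$, with $g_0>0$ on $\mathbb S^{p-1}$, and let $\nu:=\nu_{g_0}$. Let $t\in(0,1/p]$ and $m\ge1$, and suppose that $g_i\le e^{mt}g_0$ for all $i$. For $i\in[N]$, let $A_i,D_i\subseteq\mathbb S^{p-1}$ be Borel sets with*
$$
\{g_i>g_0\}\subseteq A_i,\qquad D_i\subseteq\{g_i\ge e^tg_0\}\setminus\bigcup_{j\ne i}A_j,\qquad\nu(A_i)\le\frac1{32mn},
$$
*and suppose that $\nu(\bigcup_iA_i)\le1/2$. For $J\subseteq[N]$, let $g_J:=\max_{i\in J\cup\{0\}}g_i$ and $f_J:=f_{g_J}$. Then every estimator $\tilde f_n$ satisfies*
$$
\max_{J\subseteq[N]}\mathbb E_{f_J}d_{\mathrm H}^2(\tilde f_n,f_J)\ge\frac{\omega(t)}{32}\sum_{i=1}^N\nu(D_i).
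$$

*Proof.* Write $V_J:=V(g_J)$ and $G_J:=G_{g_J}$. Since $g_J\ge g_0$, with equality outside $\bigcup_iA_i$, we have $V_\emptyset/2\le V_J\le V_\emptyset$.

Fix $i\notin J$ and let $J':=J\cup\{i\}$. The functions $g_J$ and $g_{J'}$ agree outside $A_i$. By (2) and (3), we obtain $d_{\mathrm H}^2(f_J,f_{J'})\le8\nu(A_i)\le1/(4n)$. The total variation distance between the corresponding $n$-fold products is therefore at most $1/2$. Moreover,
$$
0\le1-(V_{J'}/V_J)^{1/2}\le1-V_{J'}/V_J\le2pmt\,\nu(A_i)\le pt/16.
$$

On $D_i$, we have $g_J=g_0$ and $g_{J'}\ge e^tg_0$. Write
$$
f_J^{1/2}-f_{J'}^{1/2}=V_{J'}^{-1/2}\Bigl[(G_J-G_{J'})-\bigl\{1-(V_{J'}/V_J)^{1/2}\bigr\}G_J\Bigr].
$$
By (2) and Proposition 1(ii), the $L_2$ norm of this function over $\mathrm{cone}(D_i)$ is at least
$$
\nu(D_i)^{1/2}\{\omega(t)^{1/2}-pt/16\}\ge\tfrac12\{\nu(D_i)\omega(t)\}^{1/2}.
$$

Let $\mathcal L_i(J):=\int_{\mathrm{cone}(D_i)}(\tilde f_n^{1/2}-f_J^{1/2})^2$. Then $\mathcal L_i(J)+\mathcal L_i(J')\ge\nu(D_i)\omega(t)/8$ for every sample. The total variation bound now gives
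$$
\mathbb E_{f_J}\mathcal L_i(J)+\mathbb E_{f_{J'}}\mathcal L_i(J')\ge\nu(D_i)\omega(t)/16.
$$
The sets $D_i$ are disjoint, so the result follows on averaging over $J$ and summing over $i$. ∎

**Lemma S2.** *Let $\nu$ be a probability measure on $\mathbb S^{p-1}$ and let $\Lambda$ be a positive multiple of $\lambda_k$. For $u\in\mathbb R^k$, let $A_u'\subseteq A_u\subseteq\mathbb S^{p-1}$ be jointly measurable families of sets, with $\Lambda\{u:\theta\in A_u\}\le1$ for all $\theta$. Let $U$ be a Borel set on which $\nu(A_u)\le1/4$, and suppose that $\gamma:=\int_U\nu(A_u')\,d\Lambda(u)>0$. Then there exist $u_1,\dots,u_N\in U$ such that, with $D_i:=A'_{u_i}\setminus\bigcup_{j\ne i}A_{u_j}$,*
$$
\sum_{i=1}^N\nu(A_{u_i})\le\frac12\qquad\text{and}\qquad\sum_{i=1}^N\nu(D_i)\ge\frac\gamma{14}.
$$

*Proof.* Since $5e<14$, there is a bounded Borel subset of $U$ over which the integral defining $\gamma$ is at least $5e\gamma/14$. Let $(u_i)$ be a Poisson process of intensity $\Lambda$ on this subset. Put $S:=\sum_i\nu(A_{u_i})$ and $P:=\sum_i\nu(D_i)$. Then $\mathbb ES\le1$.

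Any fixed $\theta$ avoids all of the sets $A_{u_i}$ with probability at least $e^{-1}$. Mecke's formula therefore gives $\mathbb EP\ge5\gamma/14$. Hence some realisation satisfies $P\ge(4S+1)\gamma/14$.

Divide its points into groups, closing each group as soon as its total of $\nu(A_{u_i})$ reaches $1/4$. There are at most $4S+1$ groups, and each has total at most $1/2$. One of them contributes at least $\gamma/14$ to $P$. Discarding the other groups can only enlarge its sets $D_i$. ∎

### S4.2 Convex geometry

**Lemma S3.** *Let $K_0\in\mathcal K$ and $0<\beta\le\delta<1$, and write $x^*:=(1-\delta)x/\|x\|_{K_0}$ for $x\ne0$. Let $H:\mathrm{int}(K_0)\to[0,\infty)$ be concave.*

*(i) For $r\in[0,1]$, we have $rH(x^*)\le H(rx^*)\le\{1+(1-r)/\delta\}H(x^*)$.*

*(ii) If $H\le1$, then $g(x):=\|x\|_{K_0}\{1-\beta H(x^*)\}$, with $g(0):=0$, is convex on $\mathbb R^p$.*

*Proof.* (i) Both inequalities hold because $s\mapsto H(sx^*)$ is concave and non-negative on $[0,1+\delta]$.

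(ii) The function $\tilde H(x,s):=sH(x/s)$ is jointly concave on $\{(x,s):s>\|x\|_{K_0}\}$, and $0\le\tilde H(x,s)\le s$. By concavity and non-negativity, its right derivative in $s$ is at most $\tilde H(x,s)/(s-\|x\|_{K_0})$. This is at most $1/\delta$ when $s>\|x\|_{K_0}/(1-\delta)$. Hence $s-\beta\tilde H(x,s)$ is non-decreasing in $s$ over that range, and
$$
\frac{g(x)}{1-\delta}=\inf\Bigl\{s-\beta\tilde H(x,s):s>\frac{\|x\|_{K_0}}{1-\delta}\Bigr\}.
$$
The right-hand side is a partial infimum of a jointly convex function over a convex set, so it is convex. ∎

The set $S$ in our last lemma is a Santaló region, in the terminology of Meyer and Werner (1998). The proof uses two classical facts.

* **The reverse Santaló inequality** (Bourgain and Milman, 1987). There is a universal $c_0>0$ such that $\lambda_k(L)\lambda_k((L-y)^\circ)\ge(c_0/k)^k$ for every convex body $L\subseteq\mathbb R^k$ and $y\in\mathrm{int}(L)$.
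* **The three lines inequality** (Hirschman, 1952). If $F$ is bounded and continuous on the strip $0\le\mathrm{Re}\,z\le1$, and analytic in its interior, then
$$
\log|F(1/2)|\le\int_{-\infty}^\infty\frac{\log|F(\mathrm is)|+\log|F(1+\mathrm is)|}{2\cosh(\pi s)}\,ds.\tag{16}
$$

**Lemma S4.** *There exists a universal constant $c_*>0$ with the following property. Let $L\subseteq\mathbb R^k$ be a convex body, let $v>0$, and define*
$$
S:=\bigl\{y\in\mathrm{int}(L):\lambda_k\bigl((L-y)^\circ\bigr)\le v\bigr\},\qquad q(u):=\frac{\lambda_k\{y\in S:u\in(L-y)^\circ\}}{\lambda_k(L)}.
$$
*Then $\int_{\mathbb R^k}q^2\lesssim e^{-c_*k}v$.*

*Proof.* We may assume that $S$ is non-empty, so that $v\lambda_k(L)\ge(c_0/k)^k$. We have $0\le q\le1$, and Fubini's theorem gives $\int q\le v$.

Let $h(u,y):=\max_{y'\in L}u^\top y'-u^\top y$. For $y\in S$, the function $h(\cdot,y)$ is the Minkowski functional of $(L-y)^\circ$. Define
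$$
F(z):=\frac1{v\lambda_k(L)}\int_S\int_{\mathbb R^k}q(u)\,e^{zk\{1-h(u,y)\}}\,du\,dy.
$$
Since $h\ge0$ and $q$ is integrable, $F$ satisfies the hypotheses of (16). Restricting the integral to $\{h\le1\}$ shows that
$$
F(1/2)\ge\frac1v\int q^2.
$$

On the right-hand edge of the strip, we use $q\le1$ and the identity $\int e^{-kh(u,y)}\,du=k!\,k^{-k}\lambda_k((L-y)^\circ)$. These give
$$
|F(1+\mathrm is)|\le e^kk!\,k^{-k}\le ek^{1/2}.
$$

On the left-hand edge, we have $|F(\mathrm is)|\le1$. In addition, the Cauchy–Schwarz inequality and Plancherel's theorem show that, for $s\ne0$,
$$
\begin{aligned}
|F(\mathrm is)|&\le\frac1{v\lambda_k(L)}\int_{\mathbb R^k}q(u)\biggl|\int_Se^{\mathrm isk\,u^\top y}\,dy\biggr|\,du\\
&\le\frac{\|q\|_2\,\lambda_k(S)^{1/2}}{v\lambda_k(L)}\Bigl(\frac{2\pi}{k|s|}\Bigr)^{k/2}\le\Bigl(\frac{2\pi}{c_0|s|}\Bigr)^{k/2}.
\end{aligned}
$$
In the last step we used $\|q\|_2^2\le v$ and the lower bound on $v\lambda_k(L)$. Thus $|F(\mathrm is)|\le e^{-k}$ whenever $|s|\ge s_0:=2\pi e^2/c_0$.

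Substituting these bounds into (16), we find that
$$
\log F(1/2)\le\frac12\log(ek^{1/2})-k\int_{s_0}^\infty\frac{ds}{\cosh(\pi s)}.
$$
The result follows on taking $c_*$ to be half of the last integral. ∎
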